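# Exponential Speedups From Dynamic Population Sizes in Evolutionary Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The speedups proven so far for dynamic population sizes in NSGA-II are at most linear in the problem size $n$. We show that they can be exponential, which answers a question of Opris (2026). We define a bi-objective problem class $\mathrm{GATERACE}_\ell$ whose Pareto front has size $\ell\le n/2+1$. GSEMO and Opris's NSGA-II-DYN cover this front in expected $O(n+\ell^2)$ fitness evaluations. In contrast, NSGA-II with any fixed population size $\mu\ge3$ and any fixed number of offspring needs $2^{\Omega(n)}$ evaluations to find a single Pareto optimal point, with probability $1-2^{-\Omega(n)}$. For $\ell=O(\sqrt n)$ this separates $\Theta(n)$ from $2^{\Theta(n)}$, and neither order can be improved. We also prove a lower bound of $2^{\Omega(n/\log n)}$ for populations that may grow but never shrink, which includes the doubling scheme of Doerr, Krejca and Wietheger. For population sizes above an absolute constant, the lower bounds extend to the survival selections of NSGA-III, SMS-EMOA and SPEA2.

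## 1 Introduction

Multi-objective evolutionary algorithms (MOEAs) treat problems with conflicting objectives by evolving a population of trade-offs. The best known of them, NSGA-II [4], asks the user to fix the population size in advance. A small population may have no room for all useful trade-offs, while a large one spends evaluations on poor individuals. The simpler GSEMO [10, 13] avoids this choice by storing one individual for each non-dominated fitness vector it has seen.

Opris [15] recently carried this idea over to NSGA-II. In his NSGA-II-DYN, the population size follows four times the number of non-dominated fitness vectors. His main theorem concerns a problem $\mathrm{CLIMB}_\ell$ with a front of size $\ell$. GSEMO and NSGA-II-DYN cover this front in expected $O(n\log n+\ell^2\log(en/(n-2\ell+3)))$ evaluations, whereas a fixed population size costs $\Omega(\ell n)$. For the best $\ell$, this proves a speedup of order $\sqrt{n/\log n}$. He asks whether dynamic sizes can also change which regions of the search space are explored, and so give exponential speedups. Another problem is needed for this, since a fixed population size solves $\mathrm{CLIMB}_\ell$ in $O(n^2\log n)$ evaluations [15].

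**Our contribution:** We raise the speedup to $2^{\Omega(n)}$, for the same algorithms and the same update rule. On our problem class $\mathrm{GATERACE}_\ell$, the following holds for every $\ell\le n/2+1$.

1. GSEMO and NSGA-II-DYN cover the Pareto front in expected $O(n+\ell^2)$ evaluations (Theorem 7).
2. With overwhelming probability, NSGA-II with fixed sizes $\mu\ge3$ and $\lambda\ge1$ evaluates no Pareto optimal point within $2^{\Omega(n)}$ evaluations (Theorem 13). No upper bound on $\mu$ or $\lambda$ is assumed, and recording all solutions in an external archive does not help. For $\ell\ge3$, a population of size at most two cannot hold the front, so *no* fixed population size covers it in subexponential time.
3. If $\lambda_t\le\mu_t\le\mu_{t+1}$ in every generation $t$ and $\mu_2\ge3$, then $2^{\Omega(n/\log n)}$ evaluations are needed, even when the sizes are chosen adaptively (Theorem 13). So NSGA-II-DYN depends on its ability to shrink.

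Theorem 14 shows that a separation of this kind cannot exceed linear versus $2^{\Theta(n)}$.

The problem has two obstacles. The first is a *gate*, where the only useful individuals lie in the most crowded part of the objective space, so that a small population keeps discarding them. The second is a *race* between many bits of small weight and few bits of large weight. A large population gains its fitness mostly from the heavy bits, which leads into a trap. The population must therefore first be large and then be small.

**Related work:** Besides [15], the closest result is due to Doerr, Krejca and Wietheger [7]. Their NSGA-II doubles its population at regular intervals and gains a factor of order $n$ on OneMinMax. To our knowledge, this is the largest speedup previously proven for a dynamic population size in NSGA-II. Bian et al. [2] gain the same factor from a constant population size with an archive. Ren et al. [16] show that a small population with an archive can fail by discarding promising solutions, an effect that our gate also uses. Exponential lower bounds for NSGA-II are known for OneMinMax when the population size equals the size of the front [21], and for three or more objectives when it is linear in that size [22]. These results concern restricted population sizes.

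In single-objective optimization, it is well known that the population size can decide between polynomial and superpolynomial runtime [11, 17, 19, 20], and that large populations can be harmful [3, 14]. The idea of letting two parts of a bit string race against each other comes from Witt [19, 20] and Sudholt [18]. The exit from our trap is a gap as in the Jump function [8]. For dynamic mutation rates, exponential speedups were shown in [5, 12].

Our proofs adapt the counting of copies of good individuals from [1, 19]. In place of the family trees used in [15], we sum an exponential potential over the population, similarly to [6]. The main new difficulties are to treat all $\mu$ and $\lambda$ on one function, and to keep the *expected* runtime of the dynamic algorithms linear in the presence of a trap.

## 2 Preliminaries

**Notation:** Let $[n]=\{1,\dots,n\}$ and $\vec1=(1,1)$, and let $|x|_1$ be the number of ones in $x$. We maximize $f=(f_1,f_2)$ on $\{0,1\}^n$. A point $x$ *dominates* $y$ if $f(x)\ge f(y)$ componentwise and $f(x)\ne f(y)$. Points that no other point dominates are *Pareto optimal*, and their fitness vectors form the *Pareto front*. Populations are multisets, and $\nu(P)$ is the number of distinct non-dominated fitness vectors within $P$.

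We use the standard Chernoff and Hoeffding bounds. We also use Ville's inequality: a nonnegative supermartingale with initial expectation at most $A$ ever reaches $B$ with probability at most $A/B$. Throughout, $n$ is sufficiently large.

**Algorithms:** All algorithms start with a population $P_0$ of $\mu_0$ independent uniform bit strings. Generation $t\ge0$ has three steps.

1. Choose the number $\lambda_t\ge1$ of offspring.
2. Create each offspring by picking a parent from $P_t$ uniformly at random and flipping each bit independently with probability $1/n$. Let $R_t$ consist of $P_t$ and the offspring.
3. Choose $1\le\mu_{t+1}\le\mu_t+\lambda_t$ and select $\mu_{t+1}$ survivors from $R_t$, which form $P_{t+1}$.

GSEMO has $\mu_0=\lambda_t=1$ and keeps the newest individual for each non-dominated vector of $R_t$.

NSGA-II splits $R_t$ into layers by repeatedly removing the non-dominated individuals. It accepts whole layers, in this order, as long as they fit, and truncates the next layer by *crowding distance*. To compute this distance in a multiset $M$, sort $M$ by each objective. The first and last individuals receive $\infty$. Every other individual receives the difference between the values of its two neighbors, divided by the range of the objective in $M$ (or $0$ if the range is $0$). The two contributions are added.

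The classic selection computes the distances once and discards the individuals with the smallest ones. The *current* crowding distance [23] is recomputed after each removal. Our lower bounds hold for both versions.

NSGA-II-DYN [15] uses the classic selection with
$$\mu_0=1,\qquad 1\le\lambda_t\le\mu_t,\qquad \mu_{t+1}=\min\{\mu_t+\lambda_t,\,4\nu(R_t)\}.$$
The additional cap on the sizes in [15] is never exceeded by this rule, so we omit it.

A selection *respects dominance* if every member of $R_t$ that dominates a survivor also survives. This holds for NSGA-II, NSGA-III and SMS-EMOA, which select by layers. It also holds for SPEA2, which ranks each individual behind those dominating it.

**Runtime:** We count fitness evaluations, one per created individual. The front is *covered* when each of its vectors occurs in the population.

**Problem class:** Let $w=2^{21}$ and $K=w^2=128^6$, and let $n$ be a multiple of $K$. We make no attempt to optimize constants. Put
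$$m=\frac n{16},\qquad s=\frac nw,\qquad h=\frac{16s}{w}=\frac{16n}{K},\qquad k=\Bigl\lfloor\frac{h}{256\ln n}\Bigr\rfloor,\qquad Z=4Kn.$$
Thus $m,s,h=\Theta(n)$, $k=\Theta(n/\log n)$ and $1\le k\le s$. Split $x$ into blocks $x^1,\dots,x^5$ of lengths $m$, $m$, $m$, $h$ and $n-3m-h\ge3n/4$. Define
$$\tau(x)=|x^1|_1\bmod(K+1),\qquad u(x)=|x^2|_1,$$
$$a(x)=|x^3|_1-\frac m2,\qquad b(x)=w\Bigl(|x^4|_1-\frac h2\Bigr),\qquad d(x)=|x^5|_1-\frac n8.$$
We call $\tau(x)$ the *type* of $x$, and we omit the argument $x$ when it is clear.

A point with $u<3m/4$ is a *gate point*. It is a *decoy* if $u<5m/8$ and $\tau\ne0$, and a *scout* otherwise. All other points lie *beyond the gate*. Such a point is

- a *summit point* if $a\ge4s$,
- a *trap point* if $a\le4s-k$ and $b\ge4s$,
- a *slope point* otherwise.

Note that $b\ge4s$ is equivalent to $|x^4|_1\ge3h/4$.

**Definition 1.** Let $\ell\in[n/2+1]$. Let $p_1=0$, $p_2=n$ and $p_i=4in$ for $3\le i\le K$. Let $\delta(x)$ be the distance of $d(x)$ from the interval $[0,\ell-1]$. Then
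$$\mathrm{GATERACE}_\ell(x)=\begin{cases}
(p_\tau,\;Z-p_\tau)&\text{for a decoy,}\\
(u+1,\;Z-n+u+1)&\text{for a scout,}\\
(Z+n+a+b)\,\vec1&\text{for a slope point,}\\
(Z+3n+a)\,\vec1&\text{for a trap point,}\\
(Z+5n-\delta)\,\vec1&\text{for a summit point with }\delta>0,\\
(Z+5n)\,\vec1+(d,\;\ell-1-d)&\text{for a summit point with }\delta=0.
\end{cases}$$

The quantities $|a|$, $|a+b|$ and $\delta$ are smaller than $n$. Hence summit points dominate trap points, trap points dominate slope points, and slope points dominate gate points. The Pareto optimal points are the summit points with $\delta=0$. They have $\ell$ fitness vectors, and each of them dominates every point that is not Pareto optimal. The other fitness vectors beyond the gate are totally ordered.

In the gate, the scouts are ordered by $u$. In both objectives they lie strictly between the decoys of types 1 and 2. The $K$ decoy vectors are incomparable with each other and with all scouts.

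We use two facts about mutation.

**(M1)** Mutation clones the parent with probability at least $1/4$. It flips exactly $j$ out of $N\ge j$ given bits, and nothing else, with probability at least $\binom Nj n^{-j}/4\ge(N/(jn))^j/4$.

**(M2)** With probability at least $q:=(32K)^{-K}/4$, mutation changes nothing outside block 1 and produces any prescribed type.

For (M2), note that block 1 contains at least $n/32$ equal bits. Flipping $0,1,\dots,K$ of them gives all residues modulo $K+1$, so (M1) applies.

**Assumptions on the sizes and on tie-breaking:** All decisions, including the choice of sizes and the order of ties when sorting, depend only on the fitness vectors seen so far, the order of creation, and independent randomness. The sizes are *static* if $\mu_t=\mu$ and $\lambda_t=\lambda$ for all $t$. They are *growing* if $\lambda_t\le\mu_t\le\mu_{t+1}$ for all $t$.

**Key structural lemmas:** The first lemma is Lemma 2 of [15], which builds on [24]. We recall the short argument.

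**Lemma 2.** *On a bi-objective function, the classic NSGA-II selection with $\mu_{t+1}\ge\min\{\mu_t+\lambda_t,4\nu(R_t)\}$ keeps every non-dominated fitness vector of $R_t$.*

*Proof.* If $\mu_{t+1}=\mu_t+\lambda_t$, nothing is discarded. Otherwise, note that the copies of one vector in the first layer are consecutive in both sortings. Between one and four of them have positive crowding distance. So at most $4\nu(R_t)$ members of this layer have positive distance, and they all survive. ∎

Consequently, GSEMO and NSGA-II-DYN both keep all non-dominated vectors of $R_t$, and both satisfy
$$\lambda_t\le|P_t|\le4\nu(P_t).\tag{1}$$

The second lemma describes the start of the race. Put $R_{-1}=P_0$, and let $t_0\ge-1$ be the first index for which $R_{t_0}$ contains a point beyond the gate. An individual is *early* if it is initial or is created in a generation $t\le t_0$. It is *typical* if $|a|\le s$ and $|b|\le s$. A typical point beyond the gate is a slope point with $a+b\ge-2s$.

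**Lemma 3.** *Condition on blocks 1 and 2 of all early individuals and on all decisions made until $R_{t_0}$ is complete. Then each early individual is typical with probability at least $1-4e^{-h/128}$.*

*Proof.* These decisions involve only the fitness of gate points, which depends only on blocks 1 and 2. The conditioning is therefore independent of the initial values and the mutations of blocks 3 and 4. In an early individual, these two blocks arise from a uniform string by independent bit flips, so they are uniform. Hoeffding's bound gives $\Pr(|a|>s)\le2e^{-2s^2/m}=2e^{-2h}$. The event $|b|>s$ means that $|x^4|_1$ deviates from $h/2$ by more than $h/16$, which has probability at most $2e^{-h/128}$. ∎

## 3 Runtime Analysis of GSEMO and NSGA-II-DYN on $\mathrm{GATERACE}_\ell$

Throughout this section, the algorithm is GSEMO or NSGA-II-DYN. Both have room for a scout next to all decoy types, which makes the gate easy.

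**Lemma 4.** *The expected number of evaluations until $R_{t_0}$ is complete is $O(n)$.*

*Proof.* While $P_t$ consists of gate points, (1) gives $\lambda_t\le|P_t|\le4(K+1)$. If $P_t$ has no scout, the next offspring is a scout with probability at least $q$, by (M2).

Once a scout exists, the best scouts are non-dominated until the gate is passed, so their value of $u$ never decreases. Each has more than $m/4$ zeros in block 2. Flipping only one of these gives a better scout or a point beyond the gate. By (M1), this happens with probability $\Omega(1)$ per generation. At most $m$ such steps are needed. ∎

From generation $t_0+1$ until a Pareto optimal point appears, we have $\nu(P_t)=1$. During this time, $\lambda_t\le|P_t|\le4$ and the best fitness does not decrease. Such a small population reaches the summit before many heavy bits have been touched.

**Lemma 5.** *With probability $1-O(e^{-h/128})$, a summit point is created by the end of generation $t_0+2^{15}s$.*

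*Proof.* We have $|R_{t_0}|\le8(K+1)$. By Lemma 3, all members of $R_{t_0}$ are typical with probability $1-O(e^{-h/128})$. Assume this. Then every member of $P_{t_0+1}$ has $|x^4|_1\le9h/16$, and the best one is a slope point with $a+b\ge-2s$.

The total number of flips in block 4 during the next $2^{17}s$ mutations is binomial with mean $2^{17}sh/n=h/16$. It is below $h/8$ with probability at least $1-e^{-h/48}$. In that case, all these offspring have $|x^4|_1<3h/4$, that is, $b<4s$.

Call a generation *successful* if its first offspring arises from a best parent by flipping only one zero in block 3, or if the best parent is not a slope point. A slope point has at least $m/2-4s\ge n/64$ zeros in block 3. By (M1), each generation is successful with conditional probability at least $\frac14\cdot\frac1{256}=2^{-10}$. So, with probability at least $1-e^{-4s}$, at least $16s$ of the $2^{15}s$ generations are successful.

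Suppose that both events occur and no summit point is created. Then these generations create at most $2^{17}s$ offspring, all with $b<4s$. The best individual thus stays a slope point with $a+b<8s$. However, each success raises its value of $a+b$, which therefore reaches $14s$. This is a contradiction. ∎

For a bound in expectation, we must also pay for the rare runs that lose the race. The gap $k$ was chosen for this purpose.

**Lemma 6.** *From any population of the run whose best member is a slope or trap point, a summit point is created after expected $O(ne^{h/256})$ evaluations.*

*Proof.* Let $x$ be a best individual. If $x$ is a trap point with $a=4s-k$, flipping $k$ zeros in block 3 gives a summit point. In every other case, flipping one zero there gives a point dominating $x$. So each generation improves the best fitness with probability $\Omega(n^{-k})$. Slope and trap points have at most $4n$ fitness vectors, and $n^k\le e^{h/256}$. ∎

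Together, these lemmas give the upper bound.

**Theorem 7.** *For every $\ell\in[n/2+1]$, GSEMO and NSGA-II-DYN with any choice of $1\le\lambda_t\le\mu_t$ cover the Pareto front of $\mathrm{GATERACE}_\ell$ in expected $O(n+\ell^2)$ fitness evaluations.*

*Proof.* We divide the run into three phases.

**Phase 1: Create a summit point.** By Lemmas 4, 5 and 6, the expected number of evaluations is
$$O(n)+2^{17}s+O(e^{-h/128})\cdot O(ne^{h/256})=O(n).$$

**Phase 2: Create a Pareto optimal point.** A best individual is now a summit point with $\delta>0$. If $d<0$, block 5 has at least $n/8$ zeros. If $d>\ell-1$, it has at least $n/8$ ones. Flipping one such bit decreases $\delta$. Since $|P_t|\le4$, this happens with probability at least $1/128$ per generation. The phase takes expected $O(n)$ evaluations.

**Phase 3: Cover the front.** Now $\nu(P_t)\le\ell$, so $\lambda_t\le|P_t|\le4\ell$. Covered vectors stay covered. While the front is not covered, some covered value of $d$ is adjacent to an uncovered one. Every Pareto optimal point has between $n/8$ and $5n/8$ ones in block 5, and hence at least $n/8$ bits of each kind there. Each offspring therefore has a missing vector with probability at least $1/(128\ell)$. Including the rest of the generation, a new vector costs at most $132\ell$ evaluations in expectation. The phase takes expected $O(\ell^2)$ evaluations. ∎

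## 4 Runtime Analysis of NSGA-II With Static or Growing Population Sizes on $\mathrm{GATERACE}_\ell$

In this section, the sizes are static or growing and the selection respects dominance. We study the first $T$ evaluations, where
$$T=\lfloor e^{cn}\rfloor\ \text{ for static sizes},\qquad T=\lfloor e^{cn/\ln n}\rfloor\ \text{ for growing sizes}.$$
The constant $0<c\le2^{-40}$ is fixed at the end. Until then, constants hidden in $\Omega(\cdot)$ do not depend on $c$, on $\ell$ or on the sizes.

We first show that NSGA-II cannot pass the gate with at most $K$ individuals. The reason is that crowding distance prefers every decoy type to the scouts.

**Lemma 8.** *Consider NSGA-II. Suppose that $R_t$ consists of gate points and contains a decoy of type 1.*

1. *If $\mu_{t+1}\ge3$, a decoy of type 1 survives.*
2. *If $R_t$ also contains a decoy of type 2 and some scout survives, then every decoy type present in $R_t$ survives.*

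*Proof.* All decoys are in the first layer, so we may assume that this layer is truncated. Then all survivors come from it. Truncation consists of one step in the classic version and of several steps in the current version. Each step computes the distances in a multiset $M$ and discards individuals whose distance is at most that of every individual kept. By induction, it suffices to prove the claims for one step.

(1) Decoys of type 1 have the smallest $f_1$ and the largest $f_2$. So one of them has infinite distance, and at most two individuals with another fitness vector do. If all decoys of type 1 were discarded, all individuals kept would have infinite distance. This is impossible, as at least three are kept.

(2) Both objectives have the same range $\Delta$ in $M$, namely the largest $p_i$ among the decoys present. Since types 1 and 2 are present, each scout has distance at most $2n/\Delta$. Type 1 and the largest type present have a copy with infinite distance. For any other type, take the copy adjacent to the next larger type in the $f_1$-order. Its distance is at least $4n/\Delta$. As a scout is kept, all these copies are kept. ∎

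**Lemma 9.** *Consider NSGA-II with $\mu_2\ge3$. With probability $1-Te^{-\Omega(n)}$, either the first $T$ evaluated individuals are all gate points, or $t_0\ge0$ and $\mu_{t_0}>K$.*

*Proof.* Number the offspring in order of creation and let $L=m/8$. We use three terms.

- A *window* is a sequence of $L$ consecutive offspring that starts among the first $T$ offspring.
- A *sweep* is a sequence of $K$ consecutive offspring that are decoys of types $1,2,\dots,K$ in this order, and that includes neither of the first two offspring of the run.
- A population is *exposed* if it consists of at most $K$ gate points, at least one of which has $u<5m/8$.

If a member of a sweep is created in generation $t$, then $\mu_{t+1}\ge3$. This is clear for static sizes and for $t\ge1$. For growing sizes and $t=0$, it follows from $\mu_1\ge\mu_0\ge\lambda_0\ge3$.

Each of the following events has probability $1-Te^{-\Omega(n)}$.

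- **(E1)** All initial individuals among the first $T$ evaluations have $u\le9m/16$.
- **(E2)** In each window, fewer than $m/32$ flips occur in block 2 in total.
- **(E3)** Each window whose offspring all come from exposed populations contains a sweep.

For (E1) and (E2), use Chernoff bounds and a union bound. The mean in (E2) is $Lm/n=m/128$. For (E3), note that by (M2) an exposed population produces a decoy of any prescribed type with probability at least $q/K$. Split the last $L-2$ offspring of a window into $\lfloor(L-2)/K\rfloor$ groups of $K$. Given the past, each group is a sweep or contains an offspring of a non-exposed population with probability at least $(q/K)^K=\Omega(1)$. So a fixed window violates (E3) with probability $e^{-\Omega(n)}$.

Assume (E1)–(E3), and suppose that the first point $y$ beyond the gate is among the first $T$ evaluations. By (E1), $t_0\ge0$. Suppose for a contradiction that $\mu_{t_0}\le K$.

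By (E1) and (E2), the initial individuals and the first $L$ offspring have $u<5m/8$. So these offspring precede $y$ and come from exposed populations. By (E3), they contain a sweep. Once its first member is created, Lemma 8(1) keeps a decoy of type 1 in all populations up to $P_{t_0}$. Hence $P_0,\dots,P_{t_0}$ are all exposed.

Let $z$ be the last ancestor of $y$ with $u(z)<5m/8$. Let $t_1\le t_0$ be the generation in which its child on the line to $y$ is created. All ancestors strictly between $z$ and $y$ are scouts. Thus each of $P_{t_1+1},\dots,P_{t_0}$ contains a scout.

No sweep can lie within generations $t_1,\dots,t_0-1$. Otherwise, Lemma 8(1) preserves type 1 from the first member of the sweep on. From its second member on, Lemma 8(2) preserves all decoy types. Then $P_{t_0}$ contains $K$ decoys and a scout, although $\mu_{t_0}\le K$.

By (E3), these generations therefore create fewer than $L$ offspring. So all mutations on the line from $z$ to $y$, except the last, lie in a single window. The last one lies in a window too. Now (E2) gives $u(y)<5m/8+m/16<3m/4$, a contradiction. ∎

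We turn to the race. To treat all sizes at once, we measure time as follows. Let $\Lambda=\max\{1024,\lambda/\mu\}$ for static sizes and $\Lambda=1024$ for growing sizes. From a given generation on, split the run into *epochs*. Each epoch is a shortest sequence of consecutive generations with $\sum_i\lambda_i/\mu_i\ge\Lambda$.

If $\Lambda>1024$, an epoch is a single generation. If $\Lambda=1024$, its sum is below $2048$. The population then grows by a factor of at most $e^{2048}$ during the epoch, so the number of its generations is bounded in terms of its initial population size.

Let $j\ge1$ be the largest integer with
$$(Kj)^j\le K\sqrt\Lambda.\tag{2}$$
This will be the number of heavy bits gained in one step. For $\Lambda=1024$ we have $j=1$, and $j\ge2$ implies $\Lambda\ge K^j$. In all cases,
$$j\le\ln(\Lambda/8)\le\sqrt\Lambda.\tag{3}$$

The next lemma shows that $a$ grows by only $O(j)$ per epoch, whatever the selection does.

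**Lemma 10.** *Suppose that $|P_t|\le T$ and that all members of $P_t$ have $a\le\alpha$. Let $D>0$. With probability at least $1-Te^{-D/2}$, no individual with $a\ge\alpha+D$ is created in the next $\lfloor D/(2^{13}j)\rfloor$ epochs.*

*Proof.* Let $\kappa=1+\ln j$ and $\Phi(P)=\sum_{x\in P}e^{\kappa(a(x)-\alpha)}$. Mutation increases $a$ by at most the number of flips in block 3. In expectation, it therefore multiplies $e^{\kappa a}$ by at most
$$\Bigl(1+\frac{e^\kappa-1}{n}\Bigr)^m\le\exp(ej/16)\le2^j.$$
Put $\gamma_i=1+2^j\lambda_i/\mu_i$. Given the history up to the choice of $\lambda_i$, the expectation of $\Phi(R_i)$ is at most $\gamma_i\Phi(P_i)$. Moreover, $\Phi(P_{i+1})\le\Phi(R_i)$. Hence
$$X_i=\frac{\Phi(R_i)}{\gamma_t\gamma_{t+1}\cdots\gamma_i},\qquad i\ge t,$$
is a nonnegative supermartingale with $\mathrm E[X_t]\le T$.

We claim that the product of the $\gamma_i$ over one epoch is at most $\exp(2^{12}j\kappa)$. If $\Lambda=1024$, then $j=\kappa=1$ and the product is at most $\exp(2\cdot2048)$. Otherwise it equals $1+2^j\Lambda$. The maximality of $j$ gives $\sqrt\Lambda<(K(j+1))^{j+1}\le(2Kj)^{2j}$. Since $\ln(2K)<30$, we get $\ln\Lambda\le120j\kappa$, and so $\ln(1+2^j\Lambda)\le122j\kappa$. This proves the claim.

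The product over all epochs considered is thus at most $e^{\kappa D/2}$. An individual with $a\ge\alpha+D$ would give $X_i\ge e^{\kappa D/2}\ge e^{D/2}$. Ville's inequality completes the proof. ∎

Next we bound the progress in fitness from below. Call $U\subseteq\{0,1\}^n$ a *top set* if each point of $U$ dominates each point outside $U$. As the selection respects dominance,
$$|P_{t+1}\cap U|=\min\{\mu_{t+1},\,|R_t\cap U|\}.\tag{4}$$
In particular, the number of individuals in a top set never decreases. Let $\varepsilon=e^{-\sqrt\Lambda/8}$.

**Lemma 11.** *The following statements hold.*

1. *Suppose that each offspring in each generation $i$ of an epoch is marked with conditional probability at least $\beta/\mu_i$. Then more than $\beta\Lambda/2$ offspring of the epoch are marked with probability at least $1-e^{-\beta\Lambda/8}$.*
2. *Suppose that an epoch starts with at least $I\ge1$ individuals in a top set $U$. With probability at least $1-\varepsilon$, it ends with at least $I\Lambda/8$ of them, or some population selected during the epoch is contained in $U$.*
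3. *Consider a list of at most $F$ tasks, where each epoch completes the first open task with conditional probability at least $1-\varepsilon$. Then all tasks are complete after $2F$ epochs with probability at least $1-e^{-F\sqrt\Lambda/16}$.*

*Proof.* (1) Let $Y$ be the number of marked offspring so far, and let $\sigma$ be the sum of $1/\mu_i$ over all offspring so far. Then $\exp(-Y+(1-1/e)\beta\sigma)$ is a nonnegative supermartingale starting at 1. At the end of the epoch, $\sigma\ge\Lambda$. If $Y\le\beta\Lambda/2$ at that time, the supermartingale is at least $e^{(1/2-1/e)\beta\Lambda}\ge e^{\beta\Lambda/8}$. Apply Ville's inequality.

(2) Mark the offspring that lie in $U$. By cloning, (1) applies with $\beta=I/4$, and $e^{-I\Lambda/32}\le\varepsilon$. By (4), all individuals in $U$ survive unless a selected population is contained in $U$.

(3) If a task remains open, at least $F$ of the $2F$ epochs have failed. This has probability at most $\binom{2F}{F}\varepsilon^F\le(4\varepsilon)^F$. Finally, $\ln4<2\le\sqrt\Lambda/16$. ∎

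One list of tasks is used twice. Fix a starting population $P_t$ with $|P_t|\le T$ and a top set $U$, and let $N_T=\lfloor\ln T/\ln(\Lambda/8)\rfloor+1$. For $r\in[N_T]$, the $r$-th *takeover task* for $U$ is complete once the population has at least $(\Lambda/8)^r$ members in $U$, or some population after $P_t$ has been contained in $U$.

As soon as the population meets $U$, Lemma 11(2) shows that each epoch completes the first open takeover task with probability at least $1-\varepsilon$. When all are complete, some population after $P_t$ has been contained in $U$ or has had more than $T$ members.

We can now show that a large population loses the race.

**Lemma 12.** *Suppose that $K\le\mu_t\le T$ and $\Lambda\le T$. Suppose also that all members of $P_t$ are typical and that at least one lies beyond the gate. With probability $1-Te^{-\Omega(n)}$, and before any summit point is created, the run reaches a population that consists of trap points or has more than $T$ members.*

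*Proof.* Call a point *tame* if $a<3s$. Since $3s\le4s-k$, a tame slope point has $b<4s$. It thus has more than $h/4$ zeros in block 4, and $a+b<7s$.

Let $F=\lfloor s/(2^{13}j)\rfloor$. Apply Lemma 10 with $\alpha=s$ and $D=2s$. With probability at least $1-Te^{-s}$, all individuals created in the next $2F$ epochs are tame.

Let $J=\lceil9s/(jw)\rceil$. For $0\le i\le J$, let $U_i$ consist of all trap and summit points and of the slope points with $a+b\ge-2s+ijw$. These are top sets, and $P_t$ meets $U_0$. Every tame point of $U_J$ is a trap point.

For each $i=0,\dots,J-1$ in turn, we set seven tasks. The first six ask for at least $128,128^2,\dots,128^6=K$ individuals in $U_i$. The seventh asks for one individual in $U_{i+1}$. The takeover tasks for $U_J$ come last. We declare all tasks complete as soon as a point that is not tame is created.

By Lemma 11(2), $\Lambda/8\ge128$ and $\mu_t\ge K$, the first six tasks for each $i$ have the success probability required in Lemma 11(3). So do the takeover tasks.

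Consider a seventh task. By (3) and $\Lambda\le T$, we have $j\le cn\le h/4$. A tame slope point of $U_i$ produces a point of $U_{i+1}$ if exactly $j$ zeros in block 4 are flipped. By (M1), this has probability at least
$$\frac14\Bigl(\frac{h}{4jn}\Bigr)^j=\frac14\Bigl(\frac4{Kj}\Bigr)^j\ge(Kj)^{-j}.$$
A trap point achieves the same bound by cloning. Mark an offspring if it lies in $U_{i+1}$ or if a point that is not tame has already been created. There are at least $K$ parents in $U_i$, so Lemma 11(1) applies with $\beta=K(Kj)^{-j}$. By (2), $\beta\Lambda\ge\sqrt\Lambda$. Hence some offspring is marked with probability at least $1-\varepsilon$, and by (4) this completes the task.

It remains to count the tasks. By (3), $j\le cn$ and $c\le2^{-40}$,
$$7J+N_T+1\le\frac1j\Bigl(\frac{63s}{w}+cn+9j\Bigr)\le\frac1j\Bigl(\frac{s}{2^{15}}+10cn\Bigr)\le\frac{s}{2^{13}j}.$$
So there are at most $F$ tasks. In particular $F\ge1$, and thus $F\ge s/(2^{14}j)$. By Lemma 11(3) and $\sqrt\Lambda\ge j$, all tasks are complete after $2F$ epochs with probability at least $1-e^{-s/2^{18}}$.

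If both events occur, then only tame points are created in these epochs, and some population in them is contained in $U_J$ or has more than $T$ members. This proves the lemma. ∎

The main result of this section follows by showing that the population stays in the trap.

**Theorem 13.** *There is a constant $c>0$ such that the following holds on $\mathrm{GATERACE}_\ell$ for all sufficiently large multiples $n$ of $K$ and all $\ell\in[n/2+1]$.*

1. *Consider NSGA-II with any static sizes $\mu\ge3$ and $\lambda\ge1$. With probability at least $1-e^{-cn}$, none of the first $\lfloor e^{cn}\rfloor$ evaluated points is Pareto optimal.*
2. *Consider NSGA-II with any growing sizes satisfying $\mu_2\ge3$. With probability at least $1-e^{-cn/\ln n}$, none of the first $\lfloor e^{cn/\ln n}\rfloor$ evaluated points is Pareto optimal.*

*If $\mu_0\ge K$, both statements hold for every survival selection that respects dominance.*

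*Proof.* We show that no summit point occurs among the first $T$ evaluations.

**Phase 1: The gate.** With probability $1-Te^{-\Omega(n)}$, three things hold. All initial individuals among the first $T$ evaluations are gate points, by a Chernoff bound. All early individuals among these evaluations are typical, by Lemma 3. In the case of NSGA-II, the conclusion of Lemma 9 holds. Assume all this.

If the first $T$ individuals are all early, they are typical and we are done. Otherwise $t_0\ge0$, and $R_{t_0}$ is complete within $T$ evaluations. Then $\mu_{t_0+1}\le T$ and $\Lambda\le T$. All members of $P_{t_0+1}$ are typical, and by (4) one of them lies beyond the gate. Finally, $\mu_{t_0+1}\ge K$, either by Lemma 9 or because $\mu_0\ge K$.

**Phase 2: The race.** Apply Lemma 12 to $P_{t_0+1}$. A population with more than $T$ members requires more than $T$ evaluations, so in that case we are done. With a further failure probability of $Te^{-\Omega(n)}$, we may therefore assume that the run reaches a population of at most $T$ trap points without having created a summit point.

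**Phase 3: The trap.** Let $U$ be the top set of all trap and summit points.

*Static sizes.* By (4), the population stays inside $U$. The first summit point must thus be the offspring of a trap point, which requires at least $k$ flips. One mutation flips that many bits with probability at most
$$\binom nk n^{-k}\le\frac1{k!}\le\Bigl(\frac ek\Bigr)^k=e^{-(1-o(1))h/256}.$$
The total failure probability of the three phases is $Te^{-\Omega(n)}$. For small enough $c$, this is at most $e^{-cn}$.

*Growing sizes.* A growing population may accept points outside $U$, but only for a short time. Let $P_t$ consist of at most $T$ trap points, and recall that $\Lambda=1024$ and $j=1$. Put $F=\lfloor k/2^{14}\rfloor$. For small enough $c$, we have $N_T\le F$.

By Lemma 10 with $\alpha=4s-k$ and $D=k$, the next $2F$ epochs create no summit point with probability at least $1-Te^{-k/2}$. By Lemma 11(3), they complete all takeover tasks for $U$ with probability at least $1-e^{-2F}$. If both events occur, the run reaches a later population that consists of trap points or has more than $T$ members, and it creates no summit point on the way.

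We repeat this argument from the first such population until $T$ evaluations have been made. Each repetition uses at least one evaluation, so there are at most $T$ repetitions. The total failure probability is at most
$$Te^{-\Omega(n)}+T^2e^{-k/2}+Te^{-2F}.$$
Since $k=\Theta(n/\ln n)$, this is at most $e^{-cn/\ln n}$ for small enough $c$. ∎

Part 2 applies to the dynamic NSGA-II of [7] with uniform parent selection and bitwise mutation, for every doubling period and every maximum size. It also applies to the rule
$$\mu_0=1,\qquad\mu_{t+1}=\max\bigl\{\mu_t,\ \min\{\mu_t+\lambda_t,4\nu(R_t)\}\bigr\},$$
which is NSGA-II-DYN without shrinking. This one change raises the expected runtime from $O(n+\ell^2)$ to $2^{\Omega(n/\log n)}$.

Finally, we show that no other problem gives a separation of this kind with better orders.

**Theorem 14.** *Let $f$ be any bi-objective function on $\{0,1\}^n$.*

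1. *NSGA-II with $\mu=\lambda=n^22^n$ covers the Pareto front of $f$ in expected $O(n^22^n)$ evaluations.*
2. *If the statement of Theorem 13(1) holds for $f$ with some constant $c>0$, then GSEMO and NSGA-II-DYN need expected $\Omega(n)$ evaluations to find a Pareto optimal point of $f$.*

*Proof.* (1) The initial population misses some bit string with probability at most $2^ne^{-n^2}$. In that case, each generation creates a missing vector of the front with probability at least $n^{-n}$, and Lemma 2 preserves it. The expected runtime is at most $\mu(1+4^nn^ne^{-n^2})=O(\mu)$.

(2) Let $\xi$ be the fraction of Pareto optimal points, and take $\mu=T=\lfloor e^{cn}\rfloor$. The assumption gives $(1-\xi)^T\ge1/2$, so $\xi\le1/T$. For a small enough constant $\eta>0$, a Hamming ball of radius $\eta n$ has at most $e^{cn/2}$ points. With probability $1-o(1)$, the single initial point of either algorithm therefore has distance more than $\eta n$ from all Pareto optimal points. By Markov's inequality, the first $\lfloor\eta n/2\rfloor$ mutations flip at most $\eta n$ bits in total with probability at least $1/2$. ∎

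Thus, for $3\le\ell=O(\sqrt n)$, the expected runtime on $\mathrm{GATERACE}_\ell$ is $\Theta(n)$ for GSEMO and NSGA-II-DYN, and $2^{\Theta(n)}$ for NSGA-II with the best static sizes.

## 5 Conclusions and Discussions

We have shown that the update rule of NSGA-II-DYN can reduce the runtime of NSGA-II from exponential to linear. On $\mathrm{CLIMB}_\ell$, a fixed population size makes the same route more expensive. On $\mathrm{GATERACE}_\ell$, it changes where the search goes: small populations lose the useful trade-off, and large ones enter a trap. The result also shows that GSEMO can be exponentially faster than NSGA-II with any fixed population size, already for two objectives.

Our results have limits. The problem is constructed for the separation, and its constants are very large, so the bounds are asymptotic and make no prediction for practical problem sizes. The lower bounds assume uniform parent selection, bitwise mutation without crossover, and no reuse of archived solutions. For $\mu\le2$, we only use that the population cannot hold a front of size $\ell\ge3$. For NSGA-III, SMS-EMOA and SPEA2 we need $\mu\ge K$, which includes all sizes that can hold the front when $\ell\ge K$.

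Two questions remain open. The first is whether some problem forces $2^{\Omega(n)}$ evaluations for all growing sizes while NSGA-II-DYN stays linear in expectation. The second is whether superpolynomial speedups occur on natural combinatorial problems, such as the multi-objective minimum spanning tree problem studied in [9].
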